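# INSTABILITY OF INTERVAL NEURAL NETWORKS – A SHORT PROOF OF NON-COMPUTABILITY, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An interval neural network encloses a pre-trained network $\Phi$ between a lower and an upper network. The main theorem of Gazdag, Antun and Hansen asserts that, for underdetermined linear inverse problems, no algorithm can compute an optimal such pair from inexact input, even when $\Phi$ is optimal. We give a short, self-contained proof based on soft thresholding. The statement needs a correction: as printed it is false, for instance for ReLU networks and two training samples. We prove it (i) for all the printed parameters, provided that the algorithm does not use the weights of $\Phi$ to decide how finely to read the training set, and (ii) for all algorithms, provided that there are at least three samples and the network class contains the affine maps, as the ReLU classes do. Neither hypothesis in (ii) can be deleted.

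## 1. INTRODUCTION

Oala et al. [9] estimate the uncertainty of a network $\Phi$ by training two further networks $\underline\phi\le\Phi\le\overline\phi$ and reporting the gap between them. Gazdag, Antun and Hansen [5, Theorems 3.2 and 5.8] state that this training problem is non-computable. Their argument uses three lemmas, involving Lagrange multipliers and a three-case norm estimate, then a change of metric, and finally a general impossibility result from [1]. This raises a question:

> *How much of this machinery does the computational barrier require?*

It requires only the minimisation of $(c-s)_+^2+2\gamma s$ over $s\ge0$. This determines the optimal pair exactly, and shows that its value at the origin jumps when two measurements merge. An algorithm that has read finitely many digits cannot see the jump coming. The whole proof is in §6.1–6.2 and uses no external result.

We do not prove the printed statement word for word, because Appendix A refutes it. The differences are listed in §3.3.

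**1.1. Notation.** Inequalities, maxima, minima and $z_+=\max\{z,0\}$ are taken coordinatewise. A scalar added to a vector is added to every coordinate. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $A^\dagger$ for the pseudoinverse. A neural network is an alternating composition of affine maps and a coordinatewise activation function. Its list of weights and biases is denoted by $\theta$.

## 2. INVERSE PROBLEMS AND INTERVAL NEURAL NETWORKS

**2.1. Training sets and pre-trained networks.** Fix $A\in\mathbb R^{m\times N}$. A *model class* is a subset $\mathcal U$ of the open unit ball of $\mathbb R^N$. A *training set* is a list $\mathcal T=((x^j,y^j))_{j=1}^\ell$ of samples, with signals $x^j\in\mathcal U$ and measurements $y^j=Ax^j$. As in [5, (2.5)], the samples are not required to be distinct.

A network $\Phi$ is *optimal* for $\mathcal T$ if it maps each measurement to a training signal that produced it:
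$$\Phi(y^j)\in\{x^i: y^i=y^j\},\qquad j=1,\dots,\ell. \tag{2.1}$$

**2.2. Interval neural networks.** All networks $\mathbb R^m\to\mathbb R^N$ are taken from a class $\mathcal{NN}_\ell$ satisfying the hypothesis of [5].

**Assumption 2.1.** *Let $y^1,\dots,y^\ell\in\mathbb R^m$ be distinct and let $x^1,\dots,x^\ell\in\mathbb R^N$.*

*(i) Some $\Psi\in\mathcal{NN}_\ell$ satisfies $\Psi(y^j)=x^j$ for all $j$.*

*(ii) For every such $\Psi$, every $k$ and every $x'\in\mathbb R^N$, there are $\underline\phi,\overline\phi\in\mathcal{NN}_\ell$ with $\underline\phi\le\Psi\le\overline\phi$ on $\mathbb R^m$, which agree with $\Psi$ at $y^j$ for $j\ne k$ and satisfy $\underline\phi(y^k)=\min\{x',x^k\}$ and $\overline\phi(y^k)=\max\{x',x^k\}$.*

Given $\mathcal T$, $\Phi$ and $\beta>0$, a pair of networks is *feasible* if $\underline\phi\le\Phi\le\overline\phi$ on $\mathbb R^m$. It is an *optimal pair* if it minimises
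$$F(\underline\phi,\overline\phi)=\sum_{j=1}^\ell\Big(\|(x^j-\overline\phi(y^j))_+\|^2+\|(\underline\phi(y^j)-x^j)_+\|^2+\beta\|\overline\phi(y^j)-\underline\phi(y^j)\|_1\Big)$$
among feasible pairs.

## 3. MAIN THEOREM

**3.1. Preliminaries.** An *input* is a pair $\iota=(\mathcal T,\theta)$, where $\theta$ parametrises a network $\Phi\in\mathcal{NN}_\ell$ that is optimal for $\mathcal T$. An output $(\underline\psi,\overline\psi)$ has *accuracy* $\delta$ on $\iota$ if
$$\inf_{(\underline\phi,\overline\phi)\text{ optimal}}\ \max_j\ \max\big\{\|\underline\psi(y^j)-\underline\phi(y^j)\|^2,\ \|\overline\psi(y^j)-\overline\phi(y^j)\|^2\big\}\le\delta .$$

**3.2. Inexactness and the main theorem.** An algorithm may adaptively request any entry of its input to any finite precision. We call it *oblivious* if the precision to which it reads $\mathcal T$ does not depend on $\theta$ (Definition 5.3). For example, it may read $\mathcal T$ for as long as it likes, and afterwards read $\theta$ for as long as it likes.

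**Theorem 3.1** (Non-existence of algorithms). *Let $1\le\operatorname{rank}A<N$ and $\ell\ge2$, and let $\mathcal{NN}_\ell$ satisfy Assumption 2.1. Let $\kappa\in(0,1/3)$ and $\beta\in(0,\sqrt\kappa/(4\sqrt{2N}))$.*

*(i) There are infinitely many model classes, and for each of them infinitely many collections $\Omega$ of inputs, such that no oblivious algorithm reading inexact input achieves accuracy $\kappa/2$ on all of $\Omega$. This includes randomised algorithms with success probability $p>1/2$.*

*(ii) If $\ell\ge3$ and $\mathcal{NN}_\ell$ contains the affine maps, the same holds for all algorithms, even if they know $\Phi$ exactly in advance.*

**3.3. Comparison with the printed theorem.** The theorem of [5] is part (i) without the word "oblivious". Part (ii) establishes it for all $A$, $\kappa$ and $\beta$ as above, all $\ell\ge3$, and all the ReLU classes considered in [5].

1. *(The restrictions.)* With "oblivious" deleted, (i) is false for $\ell=2$ and ReLU networks. For every $\ell$, it is also false for a suitable class satisfying Assumption 2.1. See Proposition A.1(a) and (c).

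2. *(Repeated samples.)* In (i), all samples are distinct. In (ii), one training set in $\Omega$ contains a repeated sample. Proposition A.1(b) shows that a repetition is unavoidable.

3. *(Optimality of $\Phi$.)* Definition (2.7) of [5] also constrains $\Phi$ away from the measurements, although the proof there checks only (2.1). The extra constraint cannot be imposed for general $A$. The network in (ii) does satisfy it if, for example, $A$ has orthonormal rows. See Remark 6.2.

4. *(The gap in the original proof.)* The proof of [5, Proposition 6.7] needs its inputs, weights included, to converge. Its pre-trained networks change by a fixed amount over a distance of order $4^{-n}$. For fixed dimensions and a continuous activation, their weights therefore cannot converge. Separately, its kernel vector has squared norm $8\kappa$ and leaves the unit ball when $\kappa\ge1/8$.

## 4. CONNECTION TO PREVIOUS WORK

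**Interval neural networks.** The loss $F$ is due to Oala et al. [9], who used its stationarity condition to derive coverage bounds. The computational problem and Assumption 2.1 come from [5], which contains the only earlier proof known to us. So does the idea of taking two signals that differ by a kernel vector and moving one of them transversally. The scalar minimisation in Lemma 6.1 is the soft thresholding familiar from Donoho and Johnstone [4].

**The SCI hierarchy.** The model of computation belongs to the theory of the Solvability Complexity Index (SCI), in the form given by Bastounis, Hansen and Vlačić [1]. Steps 3 and 4 below are a direct version of the indistinguishability argument behind their Proposition 9.5. That argument extends the classical fact that computable real functions are continuous [8]. Barriers to computing the reconstruction network itself appear in [2, 3, 6].

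**Instability in AI.** Recovering two distant signals from nearby measurements forces a large Lipschitz constant; see Gottschling et al. [7]. This is why the weights of $\Phi$ can reveal whether two measurements coincide. The device we add for part (ii) is a third sample that moves together with the second, so that a single affine network remains optimal throughout.

## 5. MATHEMATICAL PRELIMINARIES FROM THE SCI HIERARCHY

The first two definitions restate those of [1, 5] for a collection $\Omega$ of inputs. If the networks in $\Omega$ have different dimensions, the dimensions count as entries of $\theta$, and absent weights read as zero.

**Definition 5.1** ($\Delta_1$-information). A *query of level* $k\in\mathbb N$ asks for one entry of $\mathcal T$ or $\theta$. *$\Delta_1$-information* assigns to each input and each such query a dyadic answer with error at most $2^{-k}$.

**Definition 5.2** (Algorithms). A *general algorithm* $\Gamma$ assigns to each $\iota\in\Omega$ a set $Q_\Gamma(\iota)$ of queries and a value $\Gamma(\iota)$. The value is either "non-halting" or a pair of networks, and in the latter case $Q_\Gamma(\iota)$ is finite. If $\iota'$ and $\iota$ give the same answers on $Q_\Gamma(\iota)$, then $Q_\Gamma(\iota')=Q_\Gamma(\iota)$ and $\Gamma(\iota')=\Gamma(\iota)$.

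A *randomised algorithm* is a measurable space of general algorithms with probability measures $(\mathbb P_\iota)_{\iota\in\Omega}$, subject to two conditions.

- The value $\Gamma(\iota)$ is Borel measurable for the uniform distance on $A(\mathcal U)$. The supremum of the positions of the queries in $Q_\Gamma(\iota)$, in a fixed enumeration of all queries, is also measurable.
- If $E$ is measurable, and $\iota,\iota'$ give the same answers on $Q_\Gamma(\iota)$ for every $\Gamma\in E$, then $\mathbb P_\iota(E)=\mathbb P_{\iota'}(E)$.

Deterministic algorithms are the case of a one-point space.

**Definition 5.3** (Oblivious algorithms). A *precision bound* is a family of random variables $D_\iota\in\mathbb N\cup\{\infty\}$, finite on halting runs, such that every query about the training set made on input $\iota$ has level at most $D_\iota$. An algorithm is *oblivious* if it has a precision bound for which the law of $D_{(\mathcal T,\theta)}$ under $\mathbb P_{(\mathcal T,\theta)}$ depends only on $\mathcal T$.

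Every algorithm has a precision bound, namely the supremum of the levels occurring in the enumeration up to its last query. Hence, *if all inputs in $\Omega$ have the same $\theta$, every algorithm on $\Omega$ is oblivious.*

Under the hypotheses of Theorem 3.1 we have $\kappa/2<1/6$ and $\beta\sqrt N<1/\sqrt{96}<1/9$. It therefore suffices to prove the following.

**Theorem 5.4.** *Let $1\le\operatorname{rank}A<N$, $\ell\ge2$ and $0<\beta\le1/(9\sqrt N)$, and let $\mathcal{NN}_\ell$ satisfy Assumption 2.1.*

*(i) There are infinitely many model classes, and for each of them infinitely many collections $\Omega$ with $\Delta_1$-information, with the following property. If an oblivious algorithm achieves accuracy $1/6$ with probability at least $p$ on every input in $\Omega$, then $p\le1/2$.*

*(ii) If $\ell\ge3$ and $\mathcal{NN}_\ell$ contains the affine maps, these collections can be chosen so that all inputs in $\Omega$ have the same $\theta$.*

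## 6. PROOF OF THE MAIN RESULT

### 6.1. A preliminary result

**Lemma 6.1.** *Let $\Phi\in\mathcal{NN}_\ell$ satisfy $\Phi(y^j)=x^j$ for all $j\ne k$. Put $r=x^k-\Phi(y^k)$ and $\gamma=\frac\beta2\,\#\{j:y^j=y^k\}$. Then optimal pairs exist. They are exactly the feasible pairs that agree with $(\Phi,\Phi)$ at all measurements different from $y^k$ and satisfy*
$$\underline\phi(y^k)=\Phi(y^k)-(-r-\gamma)_+,\qquad \overline\phi(y^k)=\Phi(y^k)+(r-\gamma)_+ .$$

*Proof.* Write a feasible pair as $(\Phi-b,\Phi+a)$ with $a,b\ge0$. Then
$$F=\|(r-a(y^k))_+\|^2+\|(-r-b(y^k))_+\|^2+\beta\sum_j\big(\|a(y^j)\|_1+\|b(y^j)\|_1\big).$$
Minimise over arbitrary non-negative values of $a$ and $b$ at the measurements. Away from $y^k$, the unique best value is $0$. Each coordinate $s$ of $a(y^k)$ or $b(y^k)$ contributes $(c-s)_+^2+2\gamma s$, where $c$ is the matching coordinate of $r$ or $-r$. The derivative $2\gamma-2(c-s)_+$ has the sign of $s-(c-\gamma)$, so the unique minimiser on $[0,\infty)$ is $(c-\gamma)_+$.

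These values are attained by a feasible pair. Indeed, apply Assumption 2.1(ii) to $\Psi=\Phi$, at $\ell$ distinct points that include all the measurements, with $x'=\Phi(y^k)+(r-\gamma)_+-(-r-\gamma)_+$. The two positive parts have disjoint supports, so the minimum and maximum in the assumption are the stated values. ∎

### 6.2. Proof of Theorem 5.4

*Step 1: The inputs.* By scaling a non-zero kernel vector and changing its sign if necessary, choose $v\in\ker A$ with $\|(-v)_+\|\le\|v_+\|=1/2$. Choose a non-zero $w\perp\ker A$ with $\|w\|,\|Aw\|\le1/2$. The set
$$\mathcal U=\{\pm v+sw:0\le s\le1\}$$
is a model class, since its elements have squared norm at most $1/2+1/4$. For $t\in[0,1/2]$, let $\mathcal T_t$ have the signals
$$x^1=-v,\qquad x^2=v+tw,\qquad x^j=-v+s_jw\quad(3\le j\le\ell).$$
The numbers $s_j$, and networks $\Phi_n$ with parameters $\theta_n$ for $n\ge1$, are chosen as follows.

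- For (i), put $s_j=1/2+1/j$. The measurements of $\mathcal T_{2^{-n}}$ are distinct, so some $\Phi_n\in\mathcal{NN}_\ell$ interpolates this training set.
- For (ii), change $s_3$ to $t$, and take $\Phi_n(y)=-v+A^\dagger y$, with the same parameters for every $n$. Note that $A^\dagger Aw=w$.

In both cases, $\Phi_n$ fits every sample of every $\mathcal T_t$ except possibly the second. For $t\in\{0,2^{-n}\}$, the second sample is either fitted too or shares its measurement with a fitted sample. Thus (2.1) holds, and
$$\iota_n=(\mathcal T_0,\theta_n),\qquad \iota_n'=(\mathcal T_{2^{-n}},\theta_n)$$
are inputs. Let $\Omega=\{\iota_n,\iota_n':n\ge n_0\}$. Shrinking $w$ gives infinitely many $\mathcal U$, and varying $n_0$ gives infinitely many $\Omega$ for each.

*Step 2: No output has accuracy $1/6$ on both $\iota_n$ and $\iota_n'$.* Apply Lemma 6.1 with $k=2$, and evaluate at the common measurement $y^1=0$. For $\iota_n'$ we have $y^2\neq0$, so every optimal pair has $\overline\phi(0)=-v$. For $\iota_n$ we have $y^2=0$, $r=2v$ and $\gamma\le3\beta/2$, so every optimal pair has $\overline\phi(0)=-v+(2v-\gamma)_+$. The distance between these two values is
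$$\|(2v-\gamma)_+\|\ge\|2v_+\|-\gamma\sqrt N\ge1-\tfrac16>2\sqrt{1/6}.$$
No vector lies within $\sqrt{1/6}$ of both.

*Step 3: The $\Delta_1$-information.* For each $k$, fix a rule for rounding real numbers to dyadic numbers with error at most $2^{-k-1}$. On input $(\mathcal T_t,\theta)$, answer a query of level $k$ by rounding the requested entry of
$$(\mathcal T_0,\theta)\ \text{ if } t\le2^{-k},\qquad (\mathcal T_t,\theta)\ \text{ otherwise.}$$
Corresponding entries of $\mathcal T_t$ and $\mathcal T_0$ differ by at most $t/2$, so the total error is at most $2^{-k}$. The inputs $\iota_n$ and $\iota_n'$ give the same answers to all queries about $\theta$, and to all queries of level at most $n$.

*Step 4: The probability bound.* Consider an oblivious algorithm with success probability at least $p$ on every input. All the $\iota_n$ have the training set $\mathcal T_0$, so the law of $D_{\iota_n}$ does not depend on $n$. Hence
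$$\varepsilon_n:=\mathbb P_{\iota_n}(n<D_{\iota_n}<\infty)\to0 .$$
Let $E_n$ be the event that $\Gamma$ succeeds on $\iota_n$ and $D_{\iota_n}\le n$. By Step 3, each $\Gamma\in E_n$ receives the same answers on $\iota_n'$, and so returns the same output. By Step 2, it fails on $\iota'_n$. Therefore
$$1-p\ \ge\ \mathbb P_{\iota_n'}(E_n)\ =\ \mathbb P_{\iota_n}(E_n)\ \ge\ p-\varepsilon_n .$$
Letting $n\to\infty$ gives $p\le1/2$. ∎

### 6.3. Remarks on the formulation

**Remark 6.2** (Optimality away from the measurements). Let $X=\{x^1,\dots,x^\ell\}$. Definition (2.7) of [5] asks that
$$\Phi(y)\in\operatorname*{argmin}_z\ \big(\operatorname{dist}(z,X)+\|Az-y\|\big)\quad\text{for all }y\in\mathbb R^m. \tag{6.1}$$
At the measurements, this is exactly (2.1).

If $\|A\|<1$, moving $z\notin X$ to a nearest point of $X$ strictly decreases the objective. A continuous $\Phi$ satisfying (6.1) then takes values in $X$, so it is constant and all measurements coincide. For depth-two ReLU networks, such inputs are solvable by (A.1) below. Thus (6.1) cannot be required for general $A$.

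Suppose instead that $A$ is onto and $\|A^\dagger\|\le1$. Then the network in part (ii) satisfies (6.1). Indeed, $A\Phi(y)=y$, and for all $z\in\mathbb R^N$ and $x\in X$,
$$\|z-x\|+\|Az-y\|\ge\|A^\dagger A(z-x)+A^\dagger(y-Az)\|=\|\Phi(y)-\Phi(Ax)\|\ge\operatorname{dist}(\Phi(y),X).$$

**Remark 6.3** (Well-posed approximations). In [5, §3.2], the approximations are also meant to be inputs themselves. Our answers at each level are the rounded entries of a member of $\Omega$. The rounding can be omitted if these entries are dyadic or if real answers are allowed. In general one cannot ask for more: for $A=(\pi\ \ \pi^2)$, the only dyadic sample is $(0,0)$.

**Remark 6.4** (Another repair). In the construction for (i), replace every $\theta_n$ by $\theta_1$. Steps 2–4 are unchanged and now apply to every algorithm. The network $\Phi_1$ is optimal for $\mathcal T_0$, which lies entrywise within $2^{-n_0}$ of each training set used. So the printed theorem holds for all $\ell\ge2$, all classes and all algorithms, if $\Phi$ need only be optimal up to an arbitrarily small perturbation of the training set.

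## APPENDIX A. RELU NETWORKS AND COUNTEREXAMPLES TO THE PRINTED STATEMENT

This appendix is not used in the proof of the main theorem.

Let $\mathcal R$ be the class of depth-two ReLU networks of arbitrary width. It is a vector space, and it contains the affine maps because $s=s_+-(-s)_+$.

Given finitely many distinct points $y^i$, choose a rational vector $g$ and disjoint closed rational intervals $I_i$ with $\langle g,y^i\rangle$ in the interior of $I_i$. These can be found by search from approximations of the $y^i$. Composing $\langle g,\cdot\rangle$ with trapezoidal functions gives rational scalar depth-two networks $h_i\ge0$ with $h_i(y^j)=\delta_{ij}$. The networks
$$\sum_ih_ix^i,\qquad \Psi-h_k\,(x^k-x')_+,\qquad \Psi+h_k\,(x'-x^k)_+$$
verify Assumption 2.1 for $\mathcal R$. They also verify it for ReLU networks of any fixed greater depth, which form a vector space containing $\mathcal R$.

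As in [5], we now let $\beta$ be dyadic and let the dimensions of the pre-trained network be known.

**Proposition A.1.** *For every $\delta>0$, a deterministic oracle Turing machine returns a feasible pair of accuracy $\delta$, under any $\Delta_1$-information, on each of the following collections:*

*(a) all inputs with $\ell=2$, for the class $\mathcal R$;*

*(b) all inputs with $\ell$ distinct samples, for the class $\mathcal R$ and any $\ell$;*

*(c) all inputs, for $A=(1\ \ 0)$, any $\ell$, and a certain class $\mathcal C\subset\mathcal R$ satisfying Assumption 2.1.*

*Proof.* For the class $\mathcal R$, it suffices to exhibit an optimal pair whose parameters can be computed to any precision. Indeed, ReLU is $1$-Lipschitz and vanishes at $0$. So, for rational $\eta>0$, sufficiently fine rounding changes each output coordinate by at most $\eta(1+\|y\|_1)$ for all $y$. This bound is itself a depth-two network. Add it to the rounded upper network and subtract it from the rounded lower one. The result is feasible, and it has accuracy $\delta$ once $\eta$ is small compared with a computed bound on the measurements.

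Note also that the vectors $\Phi(y^j)$ and $r^j=x^j-\Phi(y^j)$ can be computed to any precision.

(a) Put $r=r^1+r^2$. By (2.1), if $y^1\ne y^2$ then $r^1=r^2=0$, and otherwise at least one of them vanishes. In both cases, Lemma 6.1 shows that
$$\big(\Phi-(-r-\beta)_+,\ \Phi+(r-\beta)_+\big)$$
is optimal. It differs from $(\Phi,\Phi)$ only by computable changes to the output biases.

(b) Each $\Phi(y^j)$ equals exactly one $x^i$, which can be identified by eliminating the others. Since $A\Phi(y^j)=y^j$, two measurements coincide exactly when they lead to the same $i$. We can therefore find the groups $G$ of indices that share a measurement.

The loss separates over groups and coordinates, as in Lemma 6.1. If $c_j$ is a given coordinate of $r^j$, the corresponding upper offset minimises $\sum_{j\in G}(c_j-s)_+^2+|G|\beta s$ over $s\ge0$. The minimiser is the least $s\ge0$ with $\sum_{j\in G}(c_j-s)_+\le|G|\beta/2$, namely
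$$s=\max_{\emptyset\ne S\subseteq G}\frac1{|S|}\Big(\sum_{j\in S}c_j-\frac{|G|\beta}2\Big)_+ . \tag{A.1}$$
For the lower offset, replace $c_j$ by $-c_j$. This gives computable vectors $a_G,b_G\ge0$, and the pair $(\Phi-\sum_Gh_Gb_G,\ \Phi+\sum_Gh_Ga_G)$ is optimal.

(c) Here $\mathcal R$ consists of the continuous maps $\Psi=(\Psi_1,\Psi_2):\mathbb R\to\mathbb R^2$ with finitely many affine pieces. Let $\mathcal C$ consist of those $\Psi$ for which distinct fixed points of $\Psi_1$ are at least $1/(1+K)$ apart, where $K$ is the number of breakpoints of $\Psi_2$.

Given $\Psi\in\mathcal R$ and a finite non-empty set $Y\subset\mathbb R$, the maps
$$\Psi^\pm=\Psi\pm\eta\big(\operatorname{dist}(\cdot,Y),\operatorname{dist}(\cdot,Y')\big) \tag{A.2}$$
belong to $\mathcal C$ for every small $\eta>0$ and a sufficiently large finite $Y'\supseteq Y$. Indeed, their first coordinates have no piece of slope $1$, and so have finitely many fixed points. Enlarging $Y'$ gives their second coordinates arbitrarily many breakpoints.

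We have $\Psi^-\le\Psi\le\Psi^+$, with equality on $Y$. Hence $\mathcal C$ inherits Assumption 2.1 from $\mathcal R$, and optimal pairs in the two classes have the same values at the measurements.

By (2.1), the measurements of an input are fixed points of the first coordinate of $\Phi$. If $\Phi\in\mathcal C$ has width $W$, then $K\le W$, so any two measurements are equal or at least $1/(1+W)$ apart. The groups $G$ can thus be found, and the method of (b) yields a rational feasible pair in $\mathcal R$ of any desired accuracy. Finally, (A.2) with $Y=\{0\}$ and rational $\eta$ and $Y'$ moves this pair outwards into $\mathcal C$. This changes each coordinate by at most $\eta$ at the measurements. ∎
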